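# A critical steady state of nonlinear block-GOE networks with weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-dependent criticality in neural activity is modeled by networks with block-Gaussian orthogonal ensemble (block-GOE) connectivity. Their critical laws have been derived for the linearized dynamics. We prove that the full network, with a tanh nonlinearity at every neuron and sufficiently weak but fixed noise, has an exactly critical steady state. The large-$N$ limit is taken first, and the state is reached from rest along a deterministic, convergent schedule of the two coupling constants. It lies strictly beyond the linear edge of instability. Its power spectrum diverges as $|\omega-\omega_C|^{-1/2}$, its effective dimensionality vanishes as $|\omega-\omega_C|^{3/2}$, and its autocovariance oscillates under a $\tau^{-1/2}$ envelope. The nonlinearity changes only the critical point and the constants in these laws. We do not prove that the state is unique, or that it is attracting when the couplings are held constant.

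## I. Introduction

The *critical brain hypothesis* attributes the long memory and the coordination of neural activity to a nearby phase transition. Calvo *et al.* [1] found such signatures in particular frequency bands and modeled them by a two-population network with block-GOE connectivity. Grammenos and Hristopulos [2] solved the linearized model. They obtained the three power laws quoted in the abstract, and observed that the variance stays finite at the edge of instability, unlike that of a network with i.i.d. couplings [3].

Neurons saturate, and a linearization is least reliable at a critical point. With i.i.d. couplings, mean-field calculations show that saturation together with arbitrarily weak noise cuts off the divergence of the correlation time [4, 5]. Random non-reciprocity also removes the transition of the spherical spin glass [6]. It is therefore unclear whether the laws of [2] belong to the network or only to its linearization.

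The closest positive results concern units that are linear apart from one global variable. Garcia Lorenzana *et al.* [7] found an oscillating $\tau^{-1/2}$ law for two non-reciprocally coupled spherical spin glasses, a model since treated rigorously by Auffinger and Biswas [8]. McClain *et al.* [9] obtained a $\tau^{-1/2}$ law from a pooled gain. For local nonlinearities, this exponent was predicted for equilibrium spin glasses by Sompolinsky and Zippelius [10]; see also [11]. Recent rigorous results on long-time spin-glass dynamics, at high temperature [12] and at criticality [13], concern reversible dynamics. The present network is non-reciprocal and has no known invariant measure.

Our results hold for weak noise and for steady states in the sense of Definition 1 below. First, we construct a steady state at every coupling up to a critical value, which exceeds the linear threshold. Second, we show that its power spectrum and effective dimensionality agree with those of a renormalized linear network up to a small relative error at all frequencies, and we find their exact singularities. Third, we prove the critical decay of the autocovariance. To our knowledge, this is the first proof of a critical steady state in a non-reciprocal random network with a local nonlinearity.

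The mechanism starts from the finite variance noticed in [2]. At criticality the response decays as $\tau^{-3/2}$ and the covariance as $\tau^{-1/2}$. An odd nonlinearity then produces a correction to the gain that decays as $\tau^{-5/2}$, and an extra noise whose covariance decays as $\tau^{-3/2}$. Both decay fast enough to leave the singularity intact. We prove these bounds without expanding in powers of the nonlinearity.

## II. Theoretical framework

Let $N=2n$. Let $J$ be an $n\times n$ GOE matrix with off-diagonal variance $1/n$, and let $\rho$ be the semicircle law on $[-2,2]$. The nonlinear network of [1, 2], with noise amplitude $\varepsilon>0$, is

$$
\dot{\mathbf x}=-\mathbf x+\frac{\eta}{2}\begin{bmatrix}J&-\kappa J\\ \kappa J&J\end{bmatrix}\tanh\mathbf x+\varepsilon\,\boldsymbol\xi ,\tag{1}
$$

where $\boldsymbol\xi$ is standard white noise. Combine the two populations into $X=(\mathbf x_1+i\mathbf x_2)/\varepsilon\in\mathbb C^n$. Then

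$$
\dot X=-X+\lambda JF(X)+\xi,\qquad \lambda=\tfrac12\eta(1+i\kappa),\tag{2}
$$

where $F(u+iv)=\varepsilon^{-1}(\tanh\varepsilon u+i\tanh\varepsilon v)$ acts entrywise. The real and imaginary parts of $\xi$ are independent standard white noises.

Let $\mathbb E_\xi$ be the noise average at fixed $J$, and put

$$
\mathbf C(t,s)=\tfrac12\mathbb E_\xi X(t)X(s)^\dagger,\qquad \mathbf C'(t,s)=\tfrac12\mathbb E_\xi X(t)X(s)^\top .
$$

The covariance matrix of $\mathbf x/\varepsilon$ is unitarily equivalent to the block matrix with rows $(\mathbf C,\mathbf C')$ and $(\overline{\mathbf C'},\overline{\mathbf C})$. We write $\|\cdot\|_1$ for the trace norm.

**Definition 1 (Steady state).** The network has a steady state at $(\eta,\kappa)$, with *mode spectrum* $\Lambda(\omega,\mu)\ge0$, if there is a bounded deterministic schedule $\lambda(t)\to\frac12\eta(1+i\kappa)$, independent of $n$, for which the solution of (2) with $X(0)=0$ has the following properties.

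(a) For all $t,s\ge0$ there is a continuous function $\mu\mapsto\mathsf C_\mu(t,s)$ such that, in probability as $n\to\infty$,

$$
n^{-1}\|\mathbf C(t,s)-\mathsf C_J(t,s)\|_1+n^{-1}\|\mathbf C'(t,s)\|_1\to0 .
$$

(b) For every $\tau$, in $L^1(\rho)$ as $T\to\infty$,

$$
\mathsf C_\mu(T+\tau,T)\to\mathsf C_\mu(\tau)=\frac1{2\pi}\int\Lambda(\omega,\mu)e^{i\omega\tau}\,d\omega .
$$

*Remark 1.* The schedule only prepares the state. Suppose that $\lambda(t)$ is frozen at its limit from time $T$ onward. By Gronwall's inequality, the change in the covariances on any window of fixed length after $T$ vanishes as $n\to\infty$ and then $T\to\infty$. Thus $\Lambda$ describes the autonomous network (1).

The spectral density matrix of a steady state has eigenvalues $\Lambda(\pm\omega,\mu)$, with $\mu$ distributed according to $\rho$. This gives the three observables of [2].

**Definition 2 (NAPS, NED and NAAC).** The network-averaged power spectrum, the normalized effective dimensionality and the network-averaged autocovariance are

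$$
S(\omega)=\frac12\sum_\pm\int\Lambda(\pm\omega,\mu)\,d\rho,\qquad
D(\omega)=\frac{S(\omega)^2}{\frac12\sum_\pm\int\Lambda(\pm\omega,\mu)^2\,d\rho},\qquad
\mathcal C(\tau)=\operatorname{Re}\int\mathsf C_\mu(\tau)\,d\rho .
$$

The linearized network has $\Lambda=|1+i\omega-\lambda\mu|^{-2}$ for $\eta\le1$, and no steady state for $\eta>1$. We denote its NAPS and NED, for which [2] gives closed forms, by $S^{\rm lin}_{\eta,\kappa}$ and $D^{\rm lin}_{\eta,\kappa}$. Their amplitudes at $\eta=1$ are

$$
q_\pm(\kappa)=\frac{(\sqrt{1+\kappa^2}\mp\kappa)^{1/2}}{\sqrt{1+\kappa^2}},\qquad
d_\pm(\kappa)=\frac{4(\sqrt{1+\kappa^2}\pm\kappa)^{1/2}}{1+\kappa^2}.
$$

Throughout, $\langle t\rangle=1+|t|$ and $\hat k(\omega)=\int k(t)e^{-i\omega t}dt$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$.

## III. Theoretical contributions

Fix $\kappa>0$. All four theorems hold for $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\kappa$.

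### A. Steady states up to the critical coupling

**Theorem 1 (Steady states).** There is a coupling

$$
\eta_C=1+\varepsilon^2+O(\varepsilon^4)
$$

such that, for every $\eta\in[0,\eta_C]$, the network has a steady state with mode spectrum

$$
\Lambda(\omega,\mu)=\frac{1+\mu^2\hat Z(\omega)}{|1+i\omega-\lambda\mu\hat\Gamma(\omega)|^2}.\tag{3}
$$

It has the following properties.

1. There are $\theta\in[0,1]$ and $\Omega=\kappa+O(\varepsilon^4)$ with $2\lambda\hat\Gamma(\Omega)=\theta(1+i\Omega)$. We have $\theta=1$ if and only if $\eta=\eta_C$.
2. The effective gain $\Gamma=\Gamma_0\delta+\Gamma_1$ is causal, $\hat Z\ge0$, and
$$
\Gamma_0=1-\frac{\varepsilon^2}{1+\sqrt{1-\theta^2}}+O(\varepsilon^4),\qquad
|\Gamma_1(t)|\lesssim\varepsilon^4\langle t\rangle^{-5/2},\qquad
|Z(t)|\lesssim\varepsilon^4\langle t\rangle^{-3/2}.
$$
3. The schedule satisfies $|\lambda(t)-\lambda|\lesssim\varepsilon^2\langle t\rangle^{-1/4}$. The error in Definition 1(b) is $O(\langle T\rangle^{-1/4}\langle\tau\rangle^{-1/4})$.

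Appendices A–E contain the proof.

The number $\theta$ is the renormalized proximity to instability. At $\eta=\eta_C$ we write $\omega_C=\Omega$. Since $\eta_C>1$, the linearization at the origin then has a positive fraction of unstable modes, so the critical state exists only because of saturation.

Formula (3) is a reciprocal analogue of the linear equivalence for i.i.d. couplings, proposed by Shen and Hu and derived by Wakhloo and by Clark (see [14]). The derivation in [14] assumes a stationary state with integrable response. The main content of Theorem 1 is the construction of the state, with bounds that hold uniformly up to and including the critical point.

### B. Network-averaged power spectrum

**Theorem 2 (NAPS).** The states of Theorem 1 satisfy $S(\omega)=[1+O(\varepsilon^4)]\,S^{\rm lin}_{\theta,\Omega}(\omega)$, uniformly in $\omega$ and $\eta$. At $\eta=\eta_C$ there are constants $\kappa_*=\kappa+O(\varepsilon^4)$ and $A_1=1+O(\varepsilon^4)$ such that

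$$
S(\omega)\sim A_1\,q_\pm(\kappa_*)\,|\omega-\omega_C|^{-1/2}\qquad(\omega\to\omega_C^\pm).
$$

The limit is taken at fixed $\varepsilon$, so the singularity is not rounded at any scale.

### C. Normalized effective dimensionality

**Theorem 3 (NED).** The states of Theorem 1 satisfy $D(\omega)=[1+O(\varepsilon^4)]\,D^{\rm lin}_{\theta,\Omega}(\omega)$, uniformly wherever $S$ is finite. At $\eta=\eta_C$ there is $A_2=1+O(\varepsilon^4)$ such that

$$
D(\omega)\sim A_2\,d_\pm(\kappa_*)\,|\omega-\omega_C|^{3/2}\qquad(\omega\to\omega_C^\pm).
$$

At $\omega=\omega_C$, the fraction of eigenvalues of the spectral density matrix above $s$ is asymptotic to a positive multiple of $s^{-3/4}$ as $s\to\infty$.

The last statement is the integrated form of the exponent $7/4$ of [1].

### D. Network-averaged autocovariance function

**Theorem 4 (NAAC).** For the states of Theorem 1 with $\eta<\eta_C$, the function $\mathcal C$ is absolutely integrable. At $\eta=\eta_C$, as $|\tau|\to\infty$,

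$$
\mathcal C(\tau)=A_1\sqrt{\frac{2}{\pi|\tau|}}\;
\frac{\cos\big(\omega_C|\tau|-\frac12\arctan\kappa_*\big)}{(1+\kappa_*^2)^{1/4}}+o(|\tau|^{-1/2}).
$$

Theorems 2–4 are proved in Appendix F.

By item 3 of Theorem 1, this law is already visible at time $T$ for lags $1\ll\tau\ll T$. The same $\kappa_*$ appears in all three theorems. Hence the phase lag $\phi_*=\frac12\arctan\kappa_*$ and the two spectral asymmetries obey an exact relation without free parameters:

$$
q_-/q_+=d_+/d_-=\tan(\pi/4+\phi_*).
$$

## IV. Conclusions

At weak noise, the nonlinear block-GOE network has a steady state with a spectral singularity, dimensional collapse and long-range temporal correlations. Saturation moves the critical coupling at order $\varepsilon^2$. It changes the frequency and the amplitudes by at most $O(\varepsilon^4)$, and it leaves the exponents unchanged. For these states, a fit of the linear formulas estimates the renormalized proximity $\theta$, rather than the bare coupling $\eta$.

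The schedule used here has a simple meaning: it holds the mean loop gain at frequency $\Omega$ fixed while the variance builds up; see (B1). Whether constant couplings lead to the same state remains open. So do uniqueness, the case of strong noise, and the behavior for $\eta>\eta_C$.

## Appendix A: Notation and convolution estimates

We solve the dynamical mean-field equations by a contraction. Appendix B maps a gain and a residual noise to the environment seen by one pair of neurons, and Appendix C maps that environment back. Fixing the distance to criticality and solving for the coupling is a standard device of renormalization. The use of a self-energy that decays faster than the propagator follows the lace expansion [15].

Put

$$
c(t)=\langle t\rangle^{-1/2},\qquad w=\delta+c^3,\qquad \chi(t,s)=\langle t\rangle^{1/4}+\langle s\rangle^{1/4}.
$$

A *kernel* has the form $k(t,s)=k_0(t)\delta(t-s)+k_1(t,s)$, with $k_0,k_1$ Borel. It is *causal* if it vanishes for $s>t$. Products are compositions, functions of time act by multiplication, and $k^\dagger$ is the adjoint.

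Let $\|k\|$ and $\|k\|_*$ be the least constants with

$$
|k(t,s)|\le\|k\|\,w(t-s),\qquad |k(t,s)|\le\|k\|_*\,w(t-s)\chi(t,s).
$$

Write $k^\circ(t,s)=(t-s)k(t,s)$. Then $(kk')^\circ=k^\circ k'+kk'^\circ$.

Let $E_\mu(t)=e^{-(2-\mu)t/8}1_{t>0}$ and $\check E_\mu(t)=E_\mu(-t)$. Since $d\rho\lesssim(2-\mu)^{1/2}d\mu$, direct integration gives

$$
w*c^j\lesssim c^j\ \ (j=1,2,3),\qquad
\int E_\mu\,d\rho\lesssim c^3,\qquad
\int E_\mu*\check E_\mu\,d\rho\lesssim c.\tag{A1}
$$

If one factor on a left side is multiplied by $\langle\cdot\rangle^{1/4}$, the bound holds with the right side multiplied by $\langle\cdot\rangle^{1/4}$. For the last bound, use $\langle t\rangle^{1/4}E_\mu(t)\lesssim(2-\mu)^{-1/4}E_\mu(t/2)$. Also, $w\langle\cdot\rangle^{1/4}$ has finite mass, and

$$
\langle u\rangle^{1/4}\le\langle t\rangle^{1/4}+\sum_i\langle\tau_i\rangle^{1/4}\qquad\text{if }u=t+\sum_i\tau_i .
$$

These facts give the following rule.

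**Weight rule.** Consider a chain of convolutions from $s$ to $t$ estimated by (A1), possibly with side branches of $w$'s integrated out. Inserting $\langle u\rangle^{1/4}$ at any one vertex $u$ multiplies the bound by $O(\chi(t,s))$.

In particular, $\|kk'\|\lesssim\|k\|\|k'\|$ and $\|kk'\|_*+\|k'k\|_*\lesssim\|k\|\|k'\|_*$.

## Appendix B: The effective linear network

The *parameters* are $\theta\in[0,1]$, $\Omega\in[\kappa/2,2\kappa]$, and a Borel noise intensity $\varsigma:\mathbb R\to[0,1]$. Put $\beta=1+i\Omega$.

For a small constant $r_0=r_0(\kappa)$, let $\mathcal X$ be the set of pairs $(\Gamma,\Pi)$ such that $\Gamma$ is a causal complex kernel, $\Pi$ is a positive semidefinite kernel without $\delta$ part, and

$$
\|\Gamma-1\|,\ \|\Gamma^\circ\|,\ \|\Pi\|\le r_0 .
$$

With $\Delta$ denoting a difference, $\mathcal X$ is complete for the metric $\|\Delta\Gamma\|_*+\|\Delta\Gamma^\circ\|_*+\|\Delta\Pi\|_*$. When the parameters also vary, let $\mathfrak d$ be this distance plus $\|\Delta\varsigma\|_*+|\Delta\theta|^{1/4}+|\Delta\Omega|^{1/4}$.

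Given $(\Gamma,\Pi)\in\mathcal X$, choose the coupling

$$
\lambda(t)=\frac{\theta\beta}{2\Gamma_\Omega(t)},\qquad
\Gamma_\Omega(t)=\int\Gamma(t,s)e^{-i\Omega(t-s)}ds.\tag{B1}
$$

Let $\varphi(t,s)=e^{-(t-s)}1_{t>s}$ and $\ell=\varphi\lambda$. The causal Green function of $\partial_t+1-\mu\lambda\Gamma$ is $g_\mu=\sum_{k\ge0}(\mu\ell\Gamma)^k\varphi$. Define

$$
\begin{aligned}
&M_\mu=g_\mu\lambda\Gamma,\qquad M=\int M_\mu\,d\rho,\qquad K=M\ell,\\
&\Sigma=2\varphi\varsigma\varphi^\dagger+\ell\Pi\ell^\dagger,\qquad H=\Sigma+\int M_\mu\Sigma M_\mu^\dagger\,d\rho,\\
&Z=\tfrac12\lambda(1-\Gamma K)\Pi(1-\Gamma K)^\dagger\bar\lambda,\qquad \mathsf C_\mu=g_\mu(\varsigma+\mu^2Z)g_\mu^\dagger .
\end{aligned}\tag{B2}
$$

The kernel $K$ will be the delayed self-interaction of a pair of neurons, and $H$ the covariance of its Gaussian input.

**Lemma 1.** If $r_0$ is small enough, then $H$ is continuous and positive semidefinite, and

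$$
\|K\|\lesssim1,\qquad \operatorname{Re}K\le\tfrac34\ \text{ on }L^2(\mathbb R),\qquad |H(t,s)|\lesssim c(t-s).\tag{B3}
$$

Moreover,

$$
\|\Delta\lambda\|_*+\|\Delta K\|_*\lesssim\mathfrak d,\qquad
|\Delta H(t,s)|+\int|\Delta\mathsf C_\mu(t,s)|\,d\rho\lesssim\mathfrak d\,c(t-s)\chi(t,s).\tag{B4}
$$

*Proof.* Put $y=1-\theta\mu/2$, so that $(2-\mu)/4\le y\le2$. Define

$$
Q(t,s)=\frac{\Gamma(t,s)e^{-i\Omega(t-s)}}{\Gamma_\Omega(t)},\qquad
P(t,u)=1_{u<t}\int_{-\infty}^uQ(t,s)\,ds .
$$

The regular part of $Q$ is $O(r_0\langle t-s\rangle^{-5/2})$, so $\|P\|\lesssim r_0$. Since $Q$ preserves constants, $Q=1-P\partial_t$. After conjugation by $e^{i\Omega t}$, the operator $\partial_t+1-\mu\lambda\Gamma$ therefore becomes

$$
\partial_t+\beta-(1-y)\beta Q=\partial_t+\beta y+(1-y)\beta P\partial_t .\tag{B5}
$$

Let $g^0$ be convolution with $e^{-\beta y\tau}1_{\tau>0}$. Then $\partial_tg^0=1-\beta yg^0$, and

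$$
e^{-i\Omega(t-s)}g_\mu(t,s)=\Big(g^0\sum_{k\ge0}\big[-(1-y)\beta P(1-\beta yg^0)\big]^k\Big)(t,s).\tag{B6}
$$

Bound every factor by a convolution kernel. These majorants commute, and

$$
y^j|g^0|^{*(j+1)}(\tau)=\frac{(y\tau)^j}{j!}e^{-y\tau}\le2^je^{-y\tau/2}.
$$

The $k$th term of (B6) is thus at most $(Cr_0)^k\,w*(e^{-y\tau/2}1_{\tau>0})$, with $C=C(\kappa)$. Summing,

$$
|g_\mu|\lesssim w*(e^{-y\tau/2}1_{\tau>0})\le w*E_\mu.\tag{B7}
$$

Together with (A1), this gives the first and third bounds in (B3). Positivity of $H$ is clear from (B2). Continuity follows because $H$ begins with $\varphi$ and ends with $\varphi^\dagger$.

The same series gives $\|K-K^0\|\lesssim r_0$, where $K^0$ corresponds to $\Gamma=1$. In that case $\hat M$ is the Stieltjes transform of $\rho$ at $1/\hat\ell$. Hence $|\hat M|\le1$ and $\hat K^0=\hat M^2/(1+\hat M^2)$, whose real part is at most $1/2$. This proves the second bound in (B3).

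For (B4), first vary $\Gamma$. The definitions give $\|\Delta\lambda\|_*+\|\Delta P\|_*\lesssim\mathfrak d$. Every intermediate time in (B6) lies between $s$ and $t$, so telescoping yields

$$
|\Delta g_\mu(t,s)|\lesssim\mathfrak d\,\chi(t,s)\,(w*E_\mu)(t-s).\tag{B8}
$$

Next vary $\theta$ or $\Omega$. Differentiating the $k$th term of (B6) multiplies its bound by $O((k+1)\langle t-s\rangle)$. Combining this with (B7) and $\min(1,a)\le a^{1/4}$ gives (B8) again. Also, $\lambda$ is Lipschitz in these two parameters. Now telescope the products in (B2) and apply the weight rule. ∎

We record three identities. Let $U_k$ be the orthonormal polynomials of $\rho$, so that $\sum_kU_k(\mu)z^k=(1-\mu z+z^2)^{-1}$. The kernels $M_\mu$ and $M$ are power series in the Volterra kernel $\ell\Gamma$, and such series converge on bounded intervals. The scalar identities for the semicircle law therefore give

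$$
M=\ell\Gamma(1+M^2),\qquad M_\mu=\sum_kU_k(\mu)M^{k+1}.
$$

With $R=\Gamma(1+M^2)$ we obtain

$$
\ell R=M,\qquad R=\Gamma(1+KR),\qquad H=\Sigma+MHM^\dagger .\tag{B9}
$$

We use the last identity only when $\Sigma$ is supported in $[0,\infty)^2$. In that case it follows from $H=\sum_{k\ge0}M^k\Sigma M^{\dagger k}$.

## Appendix C: A single pair of neurons

Throughout this appendix, $K$ is causal and has no $\delta$ part, $H$ is continuous and positive semidefinite, and (B3) holds. We identify $\mathbb C$ with $\mathbb R^2$.

### 1. A pathwise bound on the response

The next lemma combines the circle criterion [16] with a causal form of Jaffard's theorem on off-diagonal decay [17]. It covers even the rare periods of deep saturation.

**Lemma 2.** Let $B(t)$ be any measurable family of real symmetric $2\times2$ matrices with $0\le B\le1$. Then $\|(1-KB)^{-1}\|\lesssim1$.

*Proof.* Suppose $u=v+KBu$ on a bounded interval. Then

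$$
\|Bu\|_2^2\le\operatorname{Re}(Bu,u)\le\|Bu\|_2\|v\|_2+\tfrac34\|Bu\|_2^2 .
$$

Hence $\|Bu\|_2\le4\|v\|_2$ and $\|u\|_2\lesssim\|v\|_2$, uniformly in the interval.

Write $k=KB$ and $(1-k)^{-1}=1+r$. On $[s,\infty)$ take the weight $p(t)=(A+t-s)^{3/4}$. The kernel of $pkp^{-1}-k$ at $(t,u)$ is $O(\langle t-u\rangle^{-3/4}(A+u-s)^{-3/4})$, so its Hilbert–Schmidt norm is $O(A^{-1/4})$. For a large fixed $A$, the $L^2$ bound therefore persists with the weight $p$. Applied to the equation $r(\cdot,s)=k(\cdot,s)+kr(\cdot,s)$, it gives

$$
\int\langle t-s\rangle^{3/2}|r(t,s)|^2dt\lesssim1.
$$

Taking adjoints and reversing time gives the same bound for the integral over $s$. Thus the rows and columns of $r$ are bounded in $L^1$, and $r=k+kr$ is bounded.

Finally, $r^\circ=(1+r)k^\circ(1+r)$, and $|k^\circ|\lesssim c$. Let $\tau=t-s\ge1$. One of the three factors spans a time of at least $\tau/3$. If it is $k^\circ$, the contribution is $O(\tau^{-1/2})$. If it is an $r$, the Cauchy–Schwarz inequality bounds the contribution by a constant times

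$$
\tau^{-3/4}\Big(\int_0^\tau c^2\Big)^{1/2}\lesssim\tau^{-1/2}.
$$

Hence $|r(t,s)|\lesssim\tau^{-3/2}$. ∎

### 2. Effective gain and residual noise

Let $h$ be a measurable centered complex Gaussian process with $\mathbb Eh(t)\overline{h(s)}=H(t,s)$ and $\mathbb Eh(t)h(s)=0$. Consider

$$
x=h+Kf,\qquad f=F(x).\tag{C1}
$$

Difference quotients of $F$ are diagonal matrices between $0$ and $1$. Lemma 2 therefore gives $|\Delta x|\lesssim w*|\Delta h|$ for any two solutions. Truncating $h$ in the remote past and passing to the limit shows that (C1) has a unique solution, with $|x|\lesssim w*|h|$. Each moment of $x(t)$ is thus bounded uniformly in $t$ and $\varepsilon$.

Define

$$
B=F'(x),\quad G=(1-KB)^{-1},\quad \mathcal R=BG,\quad \tilde R=\mathbb E\mathcal R,\quad f^\perp=f-\tilde Rh .
$$

Here $\mathcal R$ is the derivative of $f$ with respect to $h$.

We have $F(ix)=iF(x)$, and $ih$ has the law of $h$. Hence $\tilde R$ commutes with $i$ and is a complex kernel, and $\mathbb Ef(t)f(s)=\mathbb Ef^\perp(t)f^\perp(s)=0$. Also, $f$ is odd in $h$ and $\mathcal R$ is even. By Gaussian integration by parts, $f^\perp$ is orthogonal to every variable that is jointly Gaussian with $h$.

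The output of this step is

$$
\tilde\Gamma=\tilde R(1+K\tilde R)^{-1},\qquad \tilde\Pi(t,s)=\mathbb Ef^\perp(t)\overline{f^\perp(s)} .
$$

**Lemma 3.** For small $\varepsilon$,

$$
\big\|\tilde\Gamma-\big(1-\tfrac12\varepsilon^2\mathbb E|x|^2\big)\big\|+\|\tilde\Gamma^\circ\|+\|\tilde\Pi\|\lesssim\varepsilon^4.\tag{C2}
$$

If two inputs satisfy $\|\Delta K\|_*\le\mathfrak d$ and $|\Delta H|\le\mathfrak d\,c\chi$, then

$$
\|\Delta\tilde\Gamma\|_*+\|\Delta\tilde\Gamma^\circ\|_*+\|\Delta\tilde\Pi\|_*\lesssim\varepsilon^2\mathfrak d.\tag{C3}
$$

*Proof.* **Derivatives.** A dot denotes a variation. From (C1),

$$
\dot x=G(\dot h+\dot Kf),\qquad \dot G=G(\dot KB+K\dot B)G.\tag{C4}
$$

We need finitely many derivatives of $F$, and they satisfy

$$
|F^{(j)}|\lesssim\varepsilon^{j-1}\ \ (j\ge1),\qquad |F'(x)-1|\le\varepsilon^2|x|^2,\qquad |F''(x)|\lesssim\varepsilon^2|x|.
$$

Iterating (C4) and using Lemma 2 gives two descriptions, in which every edge is bounded by a constant times $w$.

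- The $j$th derivative of $f(t)$ in $h$ is a finite sum of integrals over trees with root $t$ and $j$ leaves. The product of the vertex factors is $O(\varepsilon^{j-1})$.
- The $j$th derivative of $\mathcal R(t,s)$ is a finite sum of integrals over time-ordered chains from $s$ to $t$, with trees attached that have $j$ leaves in total. The product of the vertex factors is $O(\varepsilon^j)$.

All these bounds are deterministic.

We also use Price's formula [18]: the variation of a Gaussian expectation with the covariance is one half of the expected Hessian, contracted with the variation of the covariance. It holds for finite step-function approximations of $h$. The bounds above let it pass to the limit by dominated convergence. Let $h_\vartheta=\vartheta h+\sqrt{1-\vartheta^2}\,h'$, where $h'$ is an independent copy of $h$.

**Residual noise.** Put $\Phi(\vartheta)=\mathbb Ef(t;h)\overline{f(s;h_\vartheta)}$. Its $j$th derivative consists of $j$ derivatives of each factor, with the leaves joined in pairs by $j$ covariance lines. Oddness gives $\Phi(0)=\Phi''(0)=0$, while $\Phi'(0)=(\tilde RH\tilde R^\dagger)(t,s)$. Hence

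$$
\tilde\Pi(t,s)=\tfrac12\int_0^1(1-\vartheta)^2\Phi'''(\vartheta)\,d\vartheta .
$$

The three lines are bounded by $\prod_ic(u_i-v_i)\le\sum_ic^3(u_i-v_i)$. Each resulting term is a single chain from $s$ to $t$, containing one factor $c^3$, with integrable side branches. By (A1), $\|\tilde\Pi\|\lesssim\varepsilon^4$.

**Gain.** Put $Y=\mathbb E(B-1)G$, so that $\|Y\|\lesssim\varepsilon^2$. We have $1+K\tilde R=\mathbb EG$ and $(1-K)G=1+K(B-1)G$. Therefore

$$
\tilde\Gamma=1+Y(1+KY)^{-1}(1-K).\tag{C5}
$$

Lemma 2 also bounds $\|(1-K)^{-1}\|$, so the identity for $G$ gives $Y=(\mathbb EB-1)(1-K)^{-1}+O(\varepsilon^4)$. Thus $\tilde\Gamma=\mathbb EB+O(\varepsilon^4)$ in the norm $\|\cdot\|$. Taylor expansion of $\tanh'$ bounds the first term in (C2).

**Improved decay of the gain.** The product rule gives $\mathcal R^\circ=\mathcal RK^\circ\mathcal R$. Hence $\tilde R^\circ=\tilde RK^\circ\tilde R+\mathcal E$, where

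$$
\mathcal E=\Psi(1)-\Psi(0),\qquad \Psi(\vartheta)=\mathbb E\,\mathcal R(h)K^\circ\mathcal R(h_\vartheta).
$$

Apply $\circ$ to $\tilde\Gamma^{-1}=\tilde R^{-1}+K$. The slowly decaying term $K^\circ$ cancels, leaving

$$
\tilde\Gamma^\circ=(1-\tilde\Gamma K)\,\mathcal E\,(1-K\tilde\Gamma).\tag{C6}
$$

Since $\mathcal R$ is even, $\Psi'(0)=0$, and so $\mathcal E=\int_0^1(1-\vartheta)\Psi''(\vartheta)\,d\vartheta$.

A term of $\Psi''$ at $(t,s)$ contains a chain on $[u,t]$, the factor $K^\circ(u,v)$, and a chain on $[s,v]$, where $s\le v\le u\le t$. Two covariance lines join the trees on the first chain to those on the second. Bound their product by the sum of their squares, and integrate out the trees using (A1). This leaves a factor $c^2(u'-v')$ with $u'\in[u,t]$ and $v'\in[s,v]$. By the time ordering, it is at most $c^2(u-v)$. Since $|K^\circ|\lesssim c$, we obtain

$$
|\mathcal E|\lesssim\varepsilon^4\,w*c^3*w\lesssim\varepsilon^4c^3 .
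$$

With (C6), this completes (C2).

**Differences.** Interpolate linearly between the two pairs $(K,H)$, which preserves (B3). Differentiate $Y$, $\Phi'''$ and $\Psi''$ along the interpolation. By (C4) and Price's formula, each new term arises from an old one in one of three ways.

1. An edge is replaced by a causal chain containing $\Delta K$, or $K^\circ$ is replaced by $\Delta K^\circ$, or a covariance line is replaced by $\Delta H$.
2. A vertex at time $u$ acquires the factor $(G\,\Delta K\,f)(u)$, whose mean modulus is $O(\mathfrak d\langle u\rangle^{1/4})$.
3. Two new branches appear, joined by a line $\Delta H$. We bound this line by $\mathfrak d\chi$.

In each case the previous estimate applies, with an extra factor $\mathfrak d\langle u\rangle^{1/4}$ at one vertex. The weight rule turns it into $\mathfrak d\chi(t,s)$.

The terms from $\Phi'''$ and $\Psi''$ retain the factor $\varepsilon^4$. Each term from $Y$ contains $F'-1$, $F''$ or $F'''$, and hence a factor $\varepsilon^2$ times a bounded moment of $x$. Finally, (C5) and (C6) give (C3). ∎

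## Appendix D: The self-consistent solution

By Lemmas 1 and 3, for small $\varepsilon$ the map

$$
(\Gamma,\Pi)\mapsto(K,H)\mapsto(\tilde\Gamma,\tilde\Pi)
$$

sends $\mathcal X$ into itself and is a contraction. It has a unique fixed point for each choice of parameters. The distance between two such fixed points is

$$
O\big(\varepsilon^2(\|\Delta\varsigma\|_*+|\Delta\theta|^{1/4}+|\Delta\Omega|^{1/4})\big).\tag{D1}
$$

At a fixed point $\tilde R=R$, because both solve the Volterra equation $R=\Gamma(1+KR)$.

**Convergence.** The construction commutes with time shifts. By uniqueness, the fixed point for $\varsigma=1$ is translation invariant, and its coupling $\lambda$ is constant. Likewise, the fixed points for $\varsigma=1_{[-T,\infty)}$ are shifts of the one for $\varsigma=1_{[0,\infty)}$.

We have $\|1-1_{[-T,\infty)}\|_*\le\langle T\rangle^{-1/4}$. Apply (D1) and (B4), and shift time by $T$. The fixed point for $\varsigma=1_{[0,\infty)}$ then satisfies

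$$
|\lambda(T)-\lambda|\lesssim\varepsilon^2\langle T\rangle^{-1/4},\qquad
\int|\mathsf C_\mu(T+\tau,T)-\mathsf C_\mu(\tau)|\,d\rho\lesssim\langle T\rangle^{-1/4}\langle\tau\rangle^{-1/4}.\tag{D2}
$$

Here $\lambda$ and $\mathsf C_\mu(\tau)$ belong to the translation-invariant fixed point. By (B2), the Fourier transform of $\mathsf C_\mu(\tau)$ is (3).

**Choice of parameters.** For $\varsigma=1$, put $b(\theta,\Omega)=(1+i\kappa)\hat\Gamma(\Omega)$. This function is continuous by (D1), and it equals $1+i\kappa+O(\varepsilon^2)$. By (B1), we obtain $\lambda=\frac12\eta(1+i\kappa)$ if

$$
\theta=\eta\operatorname{Re}b,\qquad \Omega=\operatorname{Im}b/\operatorname{Re}b .\tag{D3}
$$

At $\theta=1$, the solutions $\Omega$ of the second equation form a nonempty compact set, by the intermediate value theorem. Define $\eta_C$ as the minimum of $1/\operatorname{Re}b$ over this set. A minimizer solves (D3) for $\eta=\eta_C$.

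For $\eta<\eta_C$, apply Brouwer's theorem to the map

$$
(\theta,\Omega)\mapsto\big(\min\{1,\eta\operatorname{Re}b\},\ \operatorname{Im}b/\operatorname{Re}b\big)
$$

on $[0,1]\times[\kappa/2,2\kappa]$. A fixed point with $\theta=1$ would give $\eta\ge1/\operatorname{Re}b\ge\eta_C$. Hence $\theta<1$, and (D3) holds.

## Appendix E: The large-$N$ limit and proof of Theorem 1

Take the fixed point for $\varsigma=1_{[0,\infty)}$, and use its $\lambda(t)$ as the schedule. Its kernels $\Pi$ and $\Sigma$ are supported in $[0,\infty)^2$, since the contraction preserves this closed condition.

### 1. The limiting network

Let $\xi$ be one complex white noise on $[0,\infty)$. Let $\gamma$ be an independent centered Gaussian process with covariance $RHR^\dagger+\Pi$ and $\mathbb E\gamma(t)\gamma(s)=0$. By (B9), $h=\varphi\xi+\ell\gamma$ has covariance $H$. Solve (C1) with this $h$. The fixed-point property says that $f$ and $\gamma$ have the same covariance as $\mathbb R^2$-valued processes.

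Adjoin countably many independent standard Gaussians to the probability space. Call a random variable *odd* if it changes sign when all the underlying Gaussians do. The map $(\operatorname{Re}f,\operatorname{Im}f)\mapsto(\operatorname{Re}\gamma,\operatorname{Im}\gamma)$ extends to a linear isometry $\mathsf V$ from the odd square-integrable variables into the Gaussian variables independent of $\xi$. To construct it, send the orthogonal complement of the span of $f$ into the span of the new Gaussians. Complexify, and put

$$
\mathsf J=\mathsf V+\mathsf V^*.
$$

This is the decomposition of a matrix product into a Gaussian field and a reaction term, as in [19].

Both $\xi$ and $f^\perp$ lie in $\ker\mathsf V^*$, and $\mathsf V^*\gamma=f$. Hence $\mathsf V^*f=R\ell f$, and $\ell\mathsf Jf=\ell\gamma+Kf$. Equation (C1) becomes

$$
x=\varphi\xi+\ell\,\mathsf JF(x),\tag{E1}
$$

which is the integral form of (2) with $\mathsf J$ in place of $J$.

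By (B9), $f=\Gamma x+\zeta$ with $\zeta=(1-\Gamma K)f^\perp$. Therefore $x=g_{\mathsf J}(\xi+\mathsf J\lambda\zeta)$.

For $u,v\in\ker\mathsf V^*$, the recurrence for $U_k$ gives $U_k(\mathsf J)u=\mathsf V^ku$. Thus $\mathbb E[(a(\mathsf J)u)\bar v]=\mathbb E[u\bar v]\int a\,d\rho$ for every polynomial $a$. Since $\xi$ and $\zeta$ are orthogonal,

$$
\tfrac12\mathbb E\big[(a(\mathsf J)x(t))\overline{x(s)}\big]=\int a(\mu)\mathsf C_\mu(t,s)\,d\rho,\qquad
\mathbb E\big[(a(\mathsf J)x(t))\,x(s)\big]=0.\tag{E2}
$$

### 2. Convergence of the finite network

Let $\xi_1,\xi_2,\dots$ be an orthonormal basis of the real Wiener integrals of $\xi$. Let $\mathcal P$ be the smallest unital real algebra that contains them and is closed under applying $\mathsf V$ to its odd elements.

By enumeration and the Gram–Schmidt process, the odd part of $\mathcal P$ has an orthonormal algebraic basis $p_1,p_2,\dots$ with the following property. Setting $z_k=\mathsf Vp_k$, each $p_k$ is a polynomial in finitely many $\xi_j$ and in $z_1,\dots,z_{k-1}$. The $\xi_j$ and $z_k$ are independent standard Gaussians, and $\mathsf V^*p=\sum_j\mathbb E[\partial p/\partial z_j]\,p_j$ for odd $p\in\mathcal P$.

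Define an algebra homomorphism $p\mapsto[p]$ into random vectors of $\mathbb R^n$, multiplied entrywise. Let $[\xi_j]$ be the corresponding Wiener integrals of the $n$ noises in (2), and put

$$
[z_k]=J[p_k]-\sum_{j<k}\mathbb E[\partial p_k/\partial z_j]\,[p_j].
$$

Then $J[p]=[\mathsf Jp]$ for all odd $p\in\mathcal P$.

This recursion is a polynomial approximate message passing iteration. Its state evolution theorem [20, 21] states that the empirical joint moments of the entries of $[\xi_j]$ and $[z_k]$ converge in probability to Gaussian moments. In the limit the $z$ variables are centered, independent of the $\xi_j$, and have covariance $\mathbb Ep_jp_k=\delta_{jk}$. Equivalently,

$$
n^{-1}\sum_i[p]_i\to\mathbb Ep\qquad(p\in\mathcal P).\tag{E3}
$$

These averages have bounded moments, by Wick's formula. So (E3) also holds in $L^1$, and we may restrict expectations to the event that $J$ has operator norm at most $3$, whose probability tends to one.

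Say that vectors $v_n$ *represent* an element $u$ of the $L^2$ closure of $\mathcal P$ if $\limsup_nn^{-1}\mathbb E|v_n-[p]|^2\to0$ as $p\to u$. Complex vectors are treated componentwise. If $v_n$ represents an odd $u$, then $Jv_n$ represents $\mathsf Ju$. Also, $F(v_n)$ represents $F(u)$. This follows from (E3), the Lipschitz property of $F$, and the density of polynomials in Gaussian $L^2$.

Representation is preserved by linear combinations and by limits that are uniform in $n$. The Picard iterates of (2) are mean-square continuous in time, uniformly in $n$, so they represent the Picard iterates of (E1). Both iterations converge on bounded time intervals, uniformly in $n$. Hence $X(t)$ represents $x(t)$.

### 3. The covariance matrix is a function of $J$

Let $p,p'\in\mathcal P$ be odd, and put $\mathbf A=\mathbb E_\xi[p][p']^\top$. We claim that $n^{-1}\mathbb E\|\mathbf A-a(J)\|_{\rm HS}^2\to0$ for some polynomial $a$. The proof is the double-tree count for Wigner matrices [22].

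The entry $[p]_i$ is a linear combination of sums over labelings of trees rooted at $i$. Edges carry entries of $J$, and vertices carry monomials in the noise. By oddness, the number of children plus the degree of the monomial is odd at every vertex.

Sort the labelings of two such trees by their coincidences, and average over the noise. This expresses $\mathbf A$ as a finite combination, with coefficients independent of $n$, of matrices

$$
\mathbf A_{\mathcal H}(i,j)=\sum_{\text{injective labelings}}\ \prod_{e\in\mathcal H}J_e .
$$

Here $\mathcal H$ is a multigraph whose two roots, possibly equal, are labeled $i$ and $j$. Only even noise degrees survive the average. Hence the vertices of odd degree are exactly the two roots, or there are none if the roots coincide. Every component contains a root, so $\mathcal H$ is connected.

The quantity $n^{-1}\mathbb E\operatorname{Tr}\mathbf A_{\mathcal H}\mathbf A_{\mathcal H'}^\top$ is a sum over gluings of the two graphs that identify corresponding roots. A gluing with $v$ vertices and $m$ edges contributes $O(n^{v-1-m/2})$, and it contributes zero unless all edge multiplicities are even. Its limit is one if it is a tree with every edge doubled, and zero otherwise.

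Thus $\mathbf A_{\mathcal H}$ is negligible unless $\mathcal H$ is a tree with single and double edges. By parity, the single edges then form the path between the roots. Two such graphs have exactly one contributing gluing if their paths have equal length, and none otherwise. So $\mathbf A_{\mathcal H}$ is asymptotically equal to the matrix of its bare path.

The same expansion writes $J^k$ as the matrix of the path of length $k$ plus a combination of shorter paths. By induction, each path matrix is asymptotically a polynomial in $J$. This proves the claim.

Now use $\|\mathbb E_\xi uv^\dagger\|_1\le(\mathbb E_\xi|u|^2\,\mathbb E_\xi|v|^2)^{1/2}$. Since $X$ represents $x$, the matrices $\mathbf C(t,s)$ and $\mathbf C'(t,s)$ are approximated arbitrarily well in normalized trace norm by polynomials in $J$. By the semicircle law, the approximating polynomials are Cauchy in $L^1(\rho)$. Equation (E2) identifies their limits as $\mathsf C_\mu(t,s)$ and $0$. This proves Definition 1(a). Definition 1(b) and item 3 of the theorem are (D2).

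### 4. The constants

By (C2) and (B2), the translation-invariant fixed point satisfies $|\Gamma_1|\lesssim\varepsilon^4\langle t\rangle^{-5/2}$ and $\|P\|+\|Z\|\lesssim\varepsilon^4$. The kernel $Z$ is positive semidefinite.

Put $\nu=\omega-\Omega$. By (B5),

$$
1+i\omega-\lambda\mu\hat\Gamma(\omega)=i\nu+\beta y+i\nu(1-y)\beta\hat P(\nu).\tag{E4}
$$

Since $|i\nu+\beta y|\gtrsim|\nu|+y$, it follows that, uniformly in $\omega$ and $\mu$,

$$
\Lambda(\omega,\mu)=[1+O(\varepsilon^4)]\,|i\nu+\beta y|^{-2}.\tag{E5}
$$

Consequently, by (E2) and (D2),

$$
\lim_{T\to\infty}\tfrac12\mathbb E|x(T)|^2=[1+O(\varepsilon^4)]\int\frac{d\rho}{2-\theta\mu}=\frac{1+O(\varepsilon^4)}{1+\sqrt{1-\theta^2}} .
$$

Inserting this in (C2) gives the formula for $\Gamma_0$. Then (D3) gives $\Omega=\kappa+O(\varepsilon^4)$ and $\eta_C=1+\varepsilon^2+O(\varepsilon^4)$. This completes the proof of Theorem 1. ∎

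## Appendix F: Behavior close to $\omega_C$ and at long lags

### 1. Proof of Theorems 2 and 3

We have $i\nu+\beta y=1+i\omega-\frac12\theta(1+i\Omega)\mu$. So (E5) gives the two uniform comparisons with the linear network.

Now let $\theta=1$. Then $y=1-\mu/2$ and $d\rho=\frac2\pi\sqrt{y(2-y)}\,dy$. Put $m(\nu)=1+\beta\hat P(\nu)$, and define real numbers $a$, $\kappa_*$ and $Z_*$ by

$$
\beta_*=\frac{\beta}{m(0)}=a(1+i\kappa_*),\qquad Z_*=\frac{1+4\hat Z(\Omega)}{|m(0)|^2}.
$$

Both $a$ and $Z_*$ equal $1+O(\varepsilon^4)$, and $\kappa_*=\kappa+O(\varepsilon^4)$.

Substitute $ay=|\nu|t$ in (3), and let $r=\sqrt{1+\kappa_*^2}$. The functions $\hat P$ and $\hat Z$ are continuous, and (E5) supplies a dominating function. By (E4), for $j=1,2$ and $\nu\to0^\pm$,

$$
\frac12\int\Lambda^j\,d\rho\sim a^{-3/2}Z_*^j\,|\nu|^{3/2-2j}\,I_j,\qquad
I_j=\frac{\sqrt2}{\pi}\int_0^\infty\frac{t^{1/2}\,dt}{(r^2t^2\pm2\kappa_*t+1)^j}.
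$$

For $u$ near $1$ we have the elementary integral

$$
\frac{\sqrt2}{\pi}\int_0^\infty\frac{t^{1/2}\,dt}{r^2t^2\pm2\kappa_*t+u}=\frac1{r\,(r\sqrt u\pm\kappa_*)^{1/2}} .
$$

Its value and derivative at $u=1$ give $I_1=q_\pm(\kappa_*)$ and $I_2=\frac14(r\pm\kappa_*)^{-3/2}$. Thus $I_1^2/I_2=d_\pm(\kappa_*)$.

The branch $\Lambda(-\omega,\mu)$ stays bounded near $\omega_C$. Both asymptotic formulas follow, with $A_1=a^{-3/2}Z_*$ and $A_2=a^{-3/2}$.

Finally, $\Lambda(\omega_C,\mu)=(1+\mu^2\hat Z(\Omega))/(|\beta|^2y^2)$, and $\rho(y<u)$ is asymptotic to a positive multiple of $u^{3/2}$ as $u\to0$. This gives the tail $s^{-3/4}$. ∎

### 2. Proof of Theorem 4

If $\theta<1$, then $y\ge1-\theta$. By (B7) and (B2), $|\mathsf C_\mu|$ is bounded by a $\theta$-dependent multiple of $c^3$, which is integrable.

Let $\theta=1$, and work in the frame rotating at frequency $\Omega$. The right side of (E4) equals

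$$
m(\nu)\big[i\nu+\beta_*y+y\,\hat\sigma(\nu)\big],\qquad \hat\sigma=\beta\hat Q/m-\beta_* .
$$

The convolution kernel $\sigma$ satisfies $\|\sigma\|\lesssim\varepsilon^4$ and $\hat\sigma(0)=0$. The kernel with transform $1/m$ also has finite norm, by a Neumann series.

Expand both Green functions in $\mathsf C_\mu=g_\mu(1+\mu^2Z)g_\mu^\dagger$ in powers of $\sigma$. The term of order $(k,k')$ in $\int\mathsf C_\mu\,d\rho$ is a sum, over $j=0,1$, of convolutions of two factors. The first is the kernel with transform

$$
|m|^{-2}(-\hat\sigma)^k(-\overline{\hat\sigma})^{k'}\hat Z(\Omega+\nu)^j .
$$

The second is the function

$$
u_{kk'j}(\tau)=\int\mu^{2j}y^{-1}\psi_{kk'}(y\tau)\,d\rho .
$$

Here $\psi_{kk'}$ is the cross-correlation of $t^ke^{-\beta_*t}/k!$ and $t^{k'}e^{-\beta_*t}/k'!$, both supported on $t>0$. It satisfies $|\psi_{kk'}(t)|\le C^{k+k'+1}e^{-|t|/4}$.

It follows that $|u_{kk'j}|\lesssim C^{k+k'}c$, and that $\tau^{1/2}u_{kk'j}(\tau)$ has a limit as $\tau\to+\infty$. Convolution with a kernel bounded by a multiple of $w$ multiplies this limit by the integral of the kernel. Indeed, shifts smaller than $\tau/2$ are handled by dominated convergence, and larger shifts contribute $O(\tau^{-1})$ to the convolution.

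For small $\varepsilon$ the bounds are summable in $k$ and $k'$. Since $\hat\sigma(0)=0$, only $k=k'=0$ contributes to the limit. For $t>0$ we have $\psi_{00}(t)=e^{-\beta_*t}/(2a)$. Returning to the original frame,

$$
\tau^{1/2}e^{-i\omega_C\tau}\int\mathsf C_\mu(\tau)\,d\rho\ \to\ \frac{\sqrt2\,Z_*}{\pi a}\int_0^\infty t^{-1/2}e^{-\beta_*t}dt=A_1\sqrt{\frac2\pi}\,(1+i\kappa_*)^{-1/2}.
$$

Multiply by $e^{i\omega_C\tau}$, take real parts, and use that $\mathcal C$ is even. ∎
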